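\documentclass[a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\err}{\mathrm{err}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\UF}{U_{\mathrm{FNN}}}
\newcommand{\UC}{U_{\mathrm{CNN}}}
\newcommand{\arc}{\mathbf{a}}

\title[The exact order of the sampling error of i-ResNets]{The exact order of the sampling error of invertible residual neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

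\begin{abstract}
Li, Grohs and Petersen showed that learning an invertible residual ReLU network on $[0,1]^d$ from $m$ point samples entails an $L^p$ error of at least $Cm^{-1/d-1/p}$. Their bound requires a block with $2d$ neurons or channels, its constant is exponentially small in $d$, and they left open how to attain the optimal rate for $p<\infty$.

We prove that $m^{-1/d-1/p}$ is the exact order for every $1\le p\le\infty$. One fixed set of $m$ points attains it, with no logarithmic loss, for all architectures, all $p$ and all interpolating networks. We extend the lower bound to every architecture with at least $4d+8$ blocks, even with one neuron or one channel per block, and to a single convolutional block with two channels. We also determine the dependence on $d$ and $p$. For the original one-block classes, the curse of dimensionality occurs exactly when $p/d$ does not tend to zero.
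\end{abstract}
\maketitle

\section{Introduction}\label{se:intro}

A basic question in supervised learning is how many point samples are needed to reconstruct a function that is known to be a neural network of a given architecture. For feedforward ReLU networks on $[0,1]^d$ with at least two hidden layers of width $3d$, Berner, Grohs and Voigtlaender \cite{BGV} proved that no algorithm using $m$ samples has an $L^p$ error of smaller order than $m^{-1/d-1/p}$. They also showed that this order is attained for $p=\infty$. One may hope that more structured architectures behave better. In this manuscript we determine the order of the optimal error for invertible residual networks.

A residual network (ResNet) \cite{HZRS} is a composition of blocks $\id+G$. If every $G$ is a contraction, the network is invertible and is called an i-ResNet \cite{BGCDJ}. Such networks, and their convolutional versions (i-Conv-ResNets), serve as generative models. Because of the skip connections, very narrow blocks are meaningful. The expressivity of blocks with a single neuron is studied in \cite{LJ,KC}.

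The closest earlier work is that of Li, Grohs and Petersen \cite[Theorems 21 and 23]{LGP}. They proved the lower bound $Cm^{-1/d-1/p}$ for one invertible block composed with a fixed bi-Lipschitz map. Three questions remain after their result. First, there is no matching upper bound, and a method with the optimal rate for $p<\infty$ is the third open problem in \cite[Section 5]{LGP}. Second, the block has two hidden layers, the first with $2d$ neurons or channels, so that narrow or shallow blocks are not covered. Third, the constant $C$ contains the factor $2^{-d}d^{-1-d/p}$. Hence the bound gives no information at a fixed accuracy when $d$ is large.

Related lower bounds are known for neural network approximation spaces \cite{GV} and for $\tanh$ networks in finite precision \cite{GT1}. In contrast, finitely many exact samples identify a $\tanh$ network \cite{GT2}. For fixed $p<\infty$, statistical learning theory gives sample bounds that are polynomial in $d$, as noted in \cite{BGV}. The standard bound for interpolation at random points \cite{BEHW} carries a logarithmic factor. We are not aware of an earlier upper bound that matches \cite{BGV} or \cite{LGP} for $p<\infty$.

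We answer all three questions. Theorem \ref{thm:sampling} provides one set of $m$ points at which interpolation has error $O(m^{-1/d-1/p})$ for every $p$ and every architecture. Theorems \ref{thm:FNN} and \ref{thm:CNN} show that this order is exact, even among adaptive random algorithms, for the classes of \cite{LGP} and for much smaller blocks. One block with $d+1$ neurons, or with two channels, in the first of two hidden layers is enough. So are $4d+8$ blocks of any shape. Finally, Theorem \ref{thm:explicit} treats networks with $L$ blocks and $\mathcal P$ parameters whose first block is as large as in \cite{LGP}. Their optimal error on $[0,1]^d$ is
\[
2^L\,\frac{p}{p+\min\{d,\log m\}}\,m^{-\frac1d-\frac1p},
\]
up to absolute constants and a factor $\mathcal P^{O(1/p)}$. These results concern the number of samples. We make no claim about running time.

Our lower bounds use the averaging over hidden hat functions from \cite{GV,BGV,LGP}. For narrow blocks we build the hat function as a commutator. That commutators have small support is a classical device for groups of piecewise linear homeomorphisms, see \cite{BS}. Our sampling set is a union of $\varepsilon$-nets on many scales, an idea that comes from work on Danzer sets and dense forests \cite{SW,T}. The upper bound with explicit constants uses the majority-of-three theorem \cite{AHLZ}, which was applied to regression through medians in \cite{HLZ}.

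Section \ref{se:nets} defines the network classes. Section \ref{se:hat} constructs the hat functions. Section \ref{se:sampling} proves the bounds on the optimal error, and Section \ref{se:summary} lists what remains open. We use the following notation.
\begin{itemize}
\item Throughout, $d\ge2$, $Q=[0,1]^d$, and $\sigma(t)=\max\{0,t\}$ acts componentwise. Lebesgue measure is written $|E|$, and $\log$ is the natural logarithm.
\item Vectors are rows, $e_1,\dots,e_d$ is the standard basis, and $\vec1=(1,\dots,1)$. We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_1$ for the $\ell^1$ norm. Distances and Lipschitz constants refer to $\|\cdot\|$.
\item We set $\|g\|_{L^p}=(\int_Q\|g(x)\|^p\di x)^{1/p}$, with the usual change for $p=\infty$, and $1/\infty=0$.
\item The cyclic shift is $xR=(x_2,\dots,x_d,x_1)$. The convolution is $(\kappa*x)_i=\sum_j\kappa_{i-j}x_j$, with indices modulo $d$. Its unit is $e_d$. With $\check w_i=w_{-i}$, we have
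\begin{equation}\label{eq:conv}
(\check w*y)_j=\langle w,yR^j\rangle,\qquad q*y=\sum_{j=1}^d y_j\,qR^{-j},\qquad \kappa*(yR)=(\kappa*y)R.
\end{equation}
\end{itemize}

\section{Invertible residual neural networks}\label{se:nets}

We work with the layers and the constraints of \cite{LGP}, but allow any number of blocks of any shape.

\begin{definition}[Layers]
A feedforward layer of width $n$ is a map $x\mapsto\sigma(xW^T+b)$ with $b\in\R^n$. A convolutional layer of width $n$, that is, with $n$ output channels, is a map
\[
(x_{(i)})_{i=1}^{n'}\mapsto\Big(\sigma\Big(\sum_{i=1}^{n'}\kappa_{i,j}*x_{(i)}+b_j\vec1\Big)\Big)_{j=1}^{n},\qquad x_{(i)},\kappa_{i,j}\in\R^d,\quad b_j\in\R.
\]
In an output layer, $\sigma$ is omitted. The entries of $W$ and of the kernels $\kappa_{i,j}$ are called weights.
\end{definition}

\begin{definition}[Residual functions]
Let $H\ge1$. A feedforward or convolutional residual function with hidden widths $(n_1,\dots,n_H)$ is a map $G:\R^d\to\R^d$ composed of $H$ layers of that type with these widths, followed by an output layer of the same type. It is admissible if $\Lip(G)<1$ and all its weights lie in $[-1,1]$. The biases are unrestricted.
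\end{definition}

Fix an injective map $f:Q\to\R^d$ with $\Lip(f)\le C_1$ and $\Lip(f^{-1})\le C_2$, and put $\Omega=f(Q)$. Note that $C_1C_2\ge1$. By invariance of domain, $f$ maps the interior of $Q$ onto an open set. Hence $\Omega$ is the closure of its interior, and
\begin{equation}\label{eq:Omega}
\partial\Omega\subset f(\partial Q),\qquad f(\tfrac12\vec1)+\Big[-\frac1{2C_2},\frac1{2C_2}\Big]^d\subset\Omega.
\end{equation}
The second inclusion holds because the interior of this cube misses $f(\partial Q)$.

\begin{definition}[i-ResNets and i-Conv-ResNets]
An architecture with $L$ blocks is a list $\arc=(\arc_1,\dots,\arc_L)$ of tuples of hidden widths. The class $\UF(\arc,f)$ consists of all maps
\[
(\id+G_L)\circ\dots\circ(\id+G_1)\circ f,
\]
where $G_\ell$ is an admissible feedforward residual function with hidden widths $\arc_\ell$. The class $\UC(\arc,f)$ is defined in the same way with convolutional residual functions.
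\end{definition}

The two classes in \cite{LGP} correspond to $L=1$ and $\arc_1=(2d,1)$.

Small blocks can be embedded in larger ones by adding zero weights and using $\sigma\circ\sigma=\sigma$. Thus an admissible function with hidden widths $(n)$ is realized by every block whose hidden widths are all at least $n$. One with hidden widths $(n,1)$ is realized by every block with $H\ge2$ and $n_1\ge n$. We use these embeddings without further comment.

\section{Hat functions for small ResNet blocks}\label{se:hat}

We construct networks that differ from the identity only near a prescribed point, or near its cyclic shifts. The first construction is a more economical form of the hat function in \cite{BGV,LGP}. As in \cite{LGP}, the passage to convolutions follows \cite{PV}.

\begin{lemma}\label{lem:cone}
Let $1\le k\le d$ and $r>0$. Let $\rho_1,\dots,\rho_k:\R\to\R$ be continuous and piecewise linear, with slopes $\pm1$ and $n\le2k-1$ break points in total. Put
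\[
\vartheta(y)=\frac16\,\sigma\Big(r-\frac1k\sum_{i=1}^k\rho_i(y_i)\Big).
\]
On any given bounded set, $y\mapsto\vartheta(y)e_1$ agrees with an admissible feedforward residual function, and $y\mapsto(\vartheta(yR^j))_{j=1}^d$ agrees with an admissible convolutional one. Both have hidden widths $(n+1,1)$.
\end{lemma}

\begin{proof}
The function $\sum_i\rho_i(y_i)$ is the sum of a constant, of $n$ terms $\pm2\sigma(y_i-t)$, and of a linear term $\langle w,y\rangle$ with $w\in\{0,\pm1\}^d$ and $\|w\|_1=k$. For large $B$, the linear term equals $\sigma(\langle w,y\rangle+B)-B$ on the given set and on its shifts. After moving the factor $1/6$ inside the outer $\sigma$, we obtain a scalar network with hidden widths $(n+1,1)$ and weights in $[-1,1]$. Its Lipschitz constant on $\R^d$ is at most $(2n+k)/(6k)<1$.

For the convolutional version, replace each first-layer neuron $\sigma(\langle w,y\rangle+b)$ by the channel $\sigma(\check w*y+b\vec1)$, and each later weight $\lambda$ by the kernel $\lambda e_d$. By \eqref{eq:conv}, the $j$-th output is the scalar network evaluated at $yR^j$. The Lipschitz bound is unchanged.
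\end{proof}

A block with one neuron moves a whole half-space. Nevertheless, a composition of such blocks can be the identity outside a small ball.

\begin{lemma}\label{lem:comm}
Let $0<\alpha\le1/4$ and $r>0$. There is a composition $\Psi$ of $4d+8$ maps
\begin{equation}\label{eq:elem}
y\mapsto y+\lambda\,\sigma(\langle w,y\rangle+b)\,e_1,\qquad |\lambda|\le3\alpha,\quad |b|\le3r/\alpha,\quad w_i\ge0,\quad \sum_iw_i=1,
\end{equation}
with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\Psi(y)=y$ if $\|y\|_1\ge(1+1/\alpha)dr$.
\item $\|\Psi(y)-y\|\ge\alpha^2r/2$ if $\|y\|\le r/4$.
\item For every $n\in\N$, the map $\Psi$ is a composition of $4\lceil d/n\rceil+8$ admissible feedforward blocks with hidden widths $(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a=1+\alpha$. For $\mu>0$ let $D_{\mu,\tau}(t)=t+(\mu-1)\sigma(t-\tau)$. This is an increasing bijection of $\R$ with inverse $D_{1/\mu,\tau}$. Define
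\[
\varphi=D_{a,0},\qquad \psi=D_{1/a,-(1+a)r}\circ D_{a^2,-r}\circ D_{1/a,0}.
\]
The map $\psi$ is the identity to the left of $-(1+a)r$. After the break points $-(1+a)r$, $-r$, $0$, its slopes are $1/a$, $a$, $1$. Therefore
\[
\psi(t)\le t\ \text{ on }\R,\qquad \psi(t)=at\ \text{ on }[-r,0],\qquad \psi(t)=t\ \text{ on }[0,\infty).
\]
We let $\varphi$ and $\psi$ act on $\R^d$ through the first coordinate. Next, put
\[
s(y)=\sigma\Big(r+\frac\alpha d\sum_{i=2}^dy_i\Big)-\frac{2\alpha}d\sum_{i=2}^d\sigma(y_i),\qquad S(y)=y-s(y)e_1.
\]
If the argument of the first $\sigma$ is nonnegative, then $s(y)=r-\frac\alpha d\sum_{i\ge2}|y_i|$. Otherwise both of these quantities are nonpositive. Hence
\begin{equation}\label{eq:s}
\sigma(s(y))=\sigma\Big(r-\frac\alpha d\sum_{i=2}^d|y_i|\Big)\quad\text{for all }y\in\R^d.
\end{equation}
Since $s$ does not depend on $y_1$, we have $S^{-1}(y)=y+s(y)e_1$. Define
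\[
\chi=S^{-1}\circ\psi\circ S,\qquad F=\chi^{-1}\circ\varphi^{-1}\circ\chi\circ\varphi,\qquad \Psi(y)=F\big(y+\tfrac r2e_1\big)-\tfrac r2e_1.
\]

Each of the four factors $S^{\pm1}$ is a composition of $d$ maps \eqref{eq:elem}, one for each term of $s$. The factors $\varphi^{\pm1}$ and $\psi^{\pm1}$ contribute eight more, since $a^2-1\le3\alpha$. The translation by $\frac r2e_1$ affects only the biases of these eight, which stay below $3r$ in modulus. Within one factor $S^{\pm1}$, the maps read only $y_2,\dots,y_d$, and the numbers $|\lambda|$ sum to less than $3\alpha<1$. So any $n$ of them can be merged into one admissible block. This proves (c).

Now fix $y_2,\dots,y_d$, write $s=s(y)$, and regard all maps as functions of the first coordinate $t$. Then $\chi(t)=s+\psi(t-s)$. If $t\le0$, then $\varphi$ fixes both $t$ and $\chi(t)\le t$, so $F(t)=t$. If $t\ge\max\{0,s\}$, then $\chi$ fixes both $t$ and $\varphi(t)\ge t$, so again $F(t)=t$. Thus $F(t)\ne t$ requires $0<t<s$. By \eqref{eq:s}, $\Psi(y)\ne y$ therefore requires $|y_1|<r/2$ and $\sum_{i\ge2}|y_i|<dr/\alpha$. This proves (a).

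If $0<s\le r$ and $\alpha s/a^2\le t\le s/a$, the four factors of $F$ act as
\[
t\ \mapsto\ at\ \mapsto\ a^2t-\alpha s\ \mapsto\ at-\frac{\alpha s}a\ \mapsto\ t+\frac{\alpha^2}{a^2}s,
\]
because the first four of these points lie in $[0,s]$. For $\|y\|\le r/4$ we have $s\in[15r/16,r]$, and $t=y_1+r/2$ lies in $[r/4,3r/4]\subset[\alpha s/a^2,s/a]$. The displacement is then at least $\alpha^2\cdot\frac{16}{25}\cdot\frac{15}{16}r$, which proves (b).
\end{proof}

Convolutional networks commute with $R$, so their hat functions come with all their shifts.

\begin{definition}[Convolutional hat functions]\label{def:carry}
An architecture carries convolutional hat functions if there are a closed cube $Z\subset\Omega$ of positive volume and constants $c,C,r_0>0$ with the following property. For all $z\in Z$ and $0<r\le r_0$, there is a composition $\Phi$ of admissible convolutional blocks of this architecture such that, for $y\in\Omega$,
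\begin{enumerate}[label=(\alph*)]
\item $\Phi(y)=y$ if $\|yR^j-z\|>Cr$ for all $j$,
\item $\|\Phi(y)-y\|\ge cr$ if $\|y-z\|\le cr$.
\end{enumerate}
\end{definition}

A channel has only one bias. The construction in \cite{LGP} stores the coordinates of $z$ in the biases, and so its number of channels grows with $d$. We store $z$ in a kernel instead.

\begin{lemma}\label{lem:two}
One block with hidden widths $(2,1)$ carries convolutional hat functions.
\end{lemma}

\begin{proof}
A vector $z$ has an inverse $\kappa_z$ under convolution unless its circulant determinant, a nonzero polynomial, vanishes. Choose a closed cube $Z\subset\Omega$ on which it does not vanish. Then $z$ and $\kappa_z$ are bounded on $Z$.

The function $\rho(t)=2\sigma(t)+\sigma(1-t)-1$ satisfies $|t|\le\rho(t)\le2|t|$. With $\xi=\kappa_z*y$, put
\[
\phi(y)=\sum_{i<d}\rho(\xi_i)+\rho(1-\xi_d)=\langle\mu,\sigma(\xi)\rangle+\langle\nu,\sigma(\vec1-\xi)\rangle-d,
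\]
where $\mu=(2,\dots,2,1)$ and $\nu=(1,\dots,1,2)$. We have $\xi-e_d=\kappa_z*(y-z)$ and $y-z=z*(\xi-e_d)$. Hence $c'\|y-z\|\le\phi(y)\le C'\|y-z\|$, with $c',C'>0$ independent of $y$ and of $z\in Z$.

For $\lambda>0$ let $G(y)=(\lambda^2\sigma(r-\phi(yR^j)))_{j=1}^d$. By \eqref{eq:conv},
\[
G(y)=\sigma\Big(\lambda^2(r+d)\vec1-\lambda\check\mu*\sigma(\lambda\kappa_z*y)-\lambda\check\nu*\sigma(\lambda\vec1-\lambda\kappa_z*y)\Big).
\]
This is a convolutional residual function with hidden widths $(2,1)$. It is admissible for a small $\lambda$ that does not depend on $z$ or $r$. The bounds on $\phi$ give (a) and (b) for $\Phi=\id+G$.
\end{proof}

With one channel per block, we symmetrize Lemma \ref{lem:comm}. The $d$ shifted copies of each neuron must not interfere. We achieve this by letting them cut off disjoint caps of the domain.

\begin{lemma}\label{lem:one}
The architecture with $4d+8$ blocks, each with hidden widths $(1)$, carries convolutional hat functions.
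\end{lemma}

\begin{proof}
The set $K=\bigcup_j\Omega R^j$ is compact and shift invariant, and it has interior points. By Straszewicz's theorem \cite[Theorem 18.6]{R}, the convex hull of $K$ is the closed convex hull of its exposed points, and these belong to $K$. So some exposed point $v$ lies outside the proper subspace $\{y:\sum_ky_ke^{2\pi\mathrm ik/d}=0\}$. A shift multiplies this sum by a primitive $d$-th root of unity. Hence the $d$ shifts of $v$ are distinct, say at mutual distance at least $3\eta>0$. Replacing $v$ by a shift, we assume $v\in\Omega$.

Choose $w_0$ with $\|w_0\|\le1/2$ and $\langle w_0,y-v\rangle<0$ for all $y\in K\setminus\{v\}$. Let $K_\varepsilon$ be the closed $\varepsilon$-neighbourhood of $K$. By compactness, there is $0<\varepsilon\le\min\{\eta,1\}/2$ such that
\begin{equation}\label{eq:cap}
y\in K_\varepsilon,\quad \|w-w_0\|\le\varepsilon,\quad \|z-v\|\le\varepsilon,\quad \langle w,y-z\rangle\ge-\varepsilon\quad\Longrightarrow\quad\|y-v\|<\eta.
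\end{equation}
Fix an invertible matrix $M$ whose rows are within $\varepsilon$ of $w_0$, and put $q=e_1(M^T)^{-1}$. Fix also a closed cube $Z\subset\Omega$ of positive volume whose points are within $\varepsilon$ of $v$.

Let $z\in Z$, $0<\alpha\le1/4$ and $r\le r_0:=\alpha\varepsilon/3$. Let $\Psi$ be given by Lemma \ref{lem:comm}, and put $\tilde\Psi=T^{-1}\circ\Psi\circ T$ with $T(y)=(y-z)M^T$. Then $\tilde\Psi$ is a composition of $4d+8$ maps $\id+\gamma$, where
\[
\gamma(y)=\lambda\sigma(\langle w,y-z\rangle+b)\,q,\qquad |\lambda|\le3\alpha,\quad |b|\le\varepsilon,\quad \|w-w_0\|\le\varepsilon.
\]
The last inequality holds because $w$ is a convex combination of the rows of $M$. In particular $\|w\|\le1$. Let $\Phi$ be obtained by replacing each $\gamma$ by
\[
G(y)=\sum_{j=1}^d\gamma(yR^j)R^{-j}=\lambda q*\sigma\big(\check w*y+(b-\langle w,z\rangle)\vec1\big).
\]
This is a convolutional residual function with one channel. The numbers $\|\lambda q\|$, $\Lip(G)$ and $\sup_{K_\varepsilon}\|G\|$ are at most $C'\alpha$, where $C'$ does not depend on $\alpha$, $z$ or $r$. Fix $\alpha$ with $(4d+8)C'\alpha<\varepsilon$. Then all blocks are admissible, and the successive images of any $y\in\Omega$ stay within $\varepsilon$ of $y$.

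By \eqref{eq:cap}, the $j$-th summand of some $G$ can be nonzero at one of these images only if $\|y-vR^{-j}\|<3\eta/2$. This holds for at most one $j\in\{1,\dots,d\}$. If there is no such $j$, then $\Phi(y)=y$. Otherwise $\Phi(y)=\tilde\Psi(yR^j)R^{-j}$. For $\|y-z\|\le\varepsilon$ we have $j=d$, and so $\Phi(y)=\tilde\Psi(y)$. Since $M$ and $\alpha$ are fixed, properties (a) and (b) follow from those in Lemma \ref{lem:comm}.
\end{proof}

\section{The optimal error with respect to sampling numbers}\label{se:sampling}

As in \cite{BGV}, we allow the sample points to be chosen adaptively. This includes the algorithms of \cite{LGP}. All our upper bounds are attained without adaptivity. Let $U$ be a set of continuous maps $Q\to\R^d$.

\begin{definition}[Algorithms]
A deterministic algorithm with $m$ samples evaluates $u\in U$ at $m$ points of $Q$, each of which may depend on the earlier values. It returns an element $A(u)$ of $L^p$ that depends only on these values. A random algorithm with $m$ samples on average is a family $(A_\omega)$ of deterministic algorithms, indexed by a probability space, where $A_\omega$ uses $\mathbf m(\omega)$ samples and $\mathbb E\,\mathbf m\le m$. The functions $\mathbf m$ and $\omega\mapsto\|u-A_\omega(u)\|_{L^p}$, $u\in U$, are required to be measurable.
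\end{definition}

\begin{definition}[Optimal errors]
We set
\[
\err_m^{\det}(U,L^p)=\inf_A\sup_{u\in U}\|u-A(u)\|_{L^p},\qquad
\err_m^{MC}(U,L^p)=\inf_{(A_\omega)}\sup_{u\in U}\mathbb E\|u-A_\omega(u)\|_{L^p},
\]
with infima over deterministic and random algorithms, respectively. Clearly $\err^{MC}_m\le\err^{\det}_m$.
\end{definition}

The next lemma is a version of the averaging argument in \cite{BGV,LGP}. The supports of the hat functions are allowed to overlap, so only their volume matters.

\begin{lemma}\label{lem:fool}
Let $U$ be $\UF(\arc,f)$ or $\UC(\arc,f)$, where $\arc$ has $L\ge L_0$ blocks. Let $Z\subset\R^d$ be a closed cube of positive volume. For $z\in Z$, let $\Psi_z$ be realized by the first $L_0$ blocks. In the feedforward case, assume that $\Psi_z$ changes only the first coordinate. Suppose that $E\subset Z\times Q$ is closed and that
\begin{enumerate}[label=(\roman*)]
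\item $\Psi_z(f(x))=f(x)$ whenever $(z,x)\notin E$,
\item $|\{z:(z,x)\in E\}|\le|Z|/(5m)$ for every $x\in Q$,
\item $\|\Psi_z\circ f-f\|_{L^p}\ge\delta$ for every $z\in Z$.
\end{enumerate}
Then $\err_m^{MC}(U,L^p)\ge2^{L-L_0-3}\delta$.
\end{lemma}

\begin{proof}
There is a finite set $\Gamma\subset Z$ such that, for every $x$, at most a fraction $1/(4m)$ of the points $z\in\Gamma$ satisfy $(z,x)\in E$. To see this, let $\nu_n$ be the uniform distribution on the regular grid with $n^d$ points in $Z$. Suppose that each grid fails at some point $x_n$. Along a subsequence, $x_n\to x$, and the product of $\nu_n$ with the point mass at $x_n$ converges weakly to the uniform distribution on $Z\times\{x\}$. Since $E$ is closed, the limit gives it mass at least $1/(4m)$. This contradicts (ii).

Let $0<\theta<1$. For each of the last $L-L_0$ blocks, use the residual function $\theta(\sigma(y_1+B)-B)e_1$ in the feedforward case and $\theta(\sigma(y+B\vec1)-B\vec1)$ in the convolutional case. Let $\Lambda$ be the composition of these blocks. The maps $u_*=\Lambda\circ f$ and $u_z=\Lambda\circ\Psi_z\circ f$ belong to $U$. For large $B$ and all $z\in\Gamma$, we have $u_z-u_*=(1+\theta)^{L-L_0}(\Psi_z\circ f-f)$. The norm of this difference is at least $\delta'=(1+\theta)^{L-L_0}\delta$.

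Consider a random algorithm and an $\omega$ with $\mathbf m(\omega)\le2m$. For at least half of the points $z\in\Gamma$, the map $u_z$ agrees with $u_*$ at all points that $A_\omega$ queries on the input $u_*$. For these $z$, induction over the queries gives $A_\omega(u_z)=A_\omega(u_*)$. By the triangle inequality,
\[
\|u_*-A_\omega(u_*)\|_{L^p}+\frac1{\#\Gamma}\sum_{z\in\Gamma}\|u_z-A_\omega(u_z)\|_{L^p}\ge\frac{\delta'}2.
\]
By Markov's inequality, $\mathbf m\le2m$ with probability at least $1/2$. Taking expectations, we find an element of $U$ with expected error at least $\delta'/8$. Now let $\theta\to1$.
\end{proof}

For the upper bound we use the $\varepsilon$-net theorem \cite{HW,BEHW} in the following form. Given a countable family of events of Vapnik--Chervonenkis (VC) dimension at most $V$ in a probability space, and $n\in\N$, there are $n$ points that meet every member of probability greater than $C_V\log(2+n)/n$. Here $C_V$ depends only on $V$. The points can be found by independent sampling.

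A single net would lose a factor $\log m$. We therefore use nets on all scales. A simplex that keeps away from the resulting points can then have large volume only if it passes very close to them, and a Lipschitz function that vanishes at the points is small there.

\begin{theorem}\label{thm:sampling}
For every $m\in\N$ there is a set $X_m\subset Q$ of at most $m$ points, depending only on $m$ and $f$, with the following property. Let $g:\R^d\to\R^d$ be Lipschitz, and suppose that $\Omega$ is covered by $N$ closed simplices on each of which $g$ is affine. Then, for all $1\le p\le\infty$,
\[
\|g\circ f\|_{L^p}\le\max_{x\in X_m}\|g(f(x))\|+C\,\Lip(g)\,N^{\frac1p}\,m^{-\frac1d-\frac1p},
\]
where $C$ depends only on $d$, $C_1$ and $C_2$.
\end{theorem}

\begin{proof}
In this proof, $c,C>0$ depend only on $d$, $C_1$, $C_2$ and may change from line to line. Recall that $f$ and $f^{-1}$ change volumes by bounded factors.

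\emph{Step 1: the points.} Let $J\in\N$ and $h=2^{-J}$. We define $X$ as the union of three sets. The first is the grid $h\Z^d\cap Q$. The second is a grid on $\partial Q$ that comes within $h^{d/(d-1)}$ of every point of $\partial Q$. Both have at most $Ch^{-d}$ points.

For the third, consider the sets $f^{-1}(\Delta)$, where $\Delta$ is an open simplex. Their VC dimension is bounded in terms of $d$. Every open simplex is an increasing union of open simplices with rational vertices, so the $\varepsilon$-net theorem applies to this family. For $1\le j\le J$ and each closed dyadic cube $D\subset Q$ of side $2^jh$, it gives $n_j=\lceil2^{jd}/j^2\rceil$ points of $D$ such that
\[
|f^{-1}(\Delta)\cap D|\le C|D|\frac{\log(2+n_j)}{n_j}\le Cj^3h^d
\]
whenever $f^{-1}(\Delta)$ misses these points. Their total number is $\sum_j2^{(J-j)d}n_j\le Ch^{-d}$.

Hence $\#X\le C_0h^{-d}$, where $C_0$ depends only on $d$. Take the largest $J$ with $C_02^{Jd}\le m$ and put $X_m=X$. Then $h\le Cm^{-1/d}$. If no $J\ge1$ qualifies, then $m\le C$ and the theorem holds with any single point.

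A subset of $Q$ of diameter at most $2^jh$ meets at most $3^d$ dyadic cubes of that side. Taking the smallest such $j\ge1$, we obtain, for every open simplex $\Delta$,
\begin{equation}\label{eq:net}
\Delta\cap f(X)=\emptyset\quad\Longrightarrow\quad|f^{-1}(\Delta)|\le Ch^d\log^3\Big(2+\frac{\diam\Delta}h\Big).
\end{equation}

\emph{Step 2: simplices at a given distance.} We claim that, for every open simplex $\Delta$ and $0<t\le C_1h$,
\begin{equation}\label{eq:dist}
\dist(\Delta,f(X))\ge t\quad\Longrightarrow\quad|f^{-1}(\Delta)|\le Ch^d\log^3\Big(2+\frac ht\Big).
\end{equation}
If $t\le4C_1h^{d/(d-1)}$, then $1/h\le(4C_1h/t)^{d-1}$, so $J\le C\log(2+h/t)$. The net with $j=J$ then gives \eqref{eq:dist}.

Now let $t>4C_1h^{d/(d-1)}$. We may assume that $\Delta$ meets $\Omega$. The open $t/2$-neighbourhood $O$ of $\Delta$ is convex and has distance at least $t/2$ from $f(X)$. Every point of $f(\partial Q)$ is within $t/4$ of $f(X)$. By \eqref{eq:Omega}, the set $O$ misses $\partial\Omega$, and therefore $O\subset\Omega$.

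Put $\ell=\diam\Delta$. Choose $y,y'\in\Delta$ and an index $k$ with $|y_k-y'_k|\ge\ell/2$. Let $\Delta'$ be the open simplex with vertices $y$, $y'$ and $y+\frac t4e_i$, $i\ne k$. It lies in $O$, its volume is at least $c\,\ell t^{d-1}$, and its diameter is at most $\ell+t$. Since $\Delta'\subset\Omega$, we infer from \eqref{eq:net} that
\[
c\,\ell t^{d-1}\le Ch^d\log^3\Big(2+\frac{\ell+t}h\Big)\le Ch^d\Big(1+\frac\ell h\Big)^{1/2}.
\]
Hence $\ell/h\le1+C(h/t)^{2d-2}$. Applying \eqref{eq:net} to $\Delta$ itself proves \eqref{eq:dist}.

\emph{Step 3: level sets.} The theorem is trivial for constant $g$, so assume $\Lip(g)=1$. Let $\eta=\max_X\|g\circ f\|$ and $\phi=\sigma(\|g\circ f\|-\eta)$. Because $X$ contains the grid, $\phi\le C_1h$.

Let $0<t\le C_1h$. On each of the $N$ simplices, the set $\{\|g\|>\eta+t\}$ is the union of the $2d$ sets $\{\pm g_i>\eta+t\}$. Each of these is cut out of the simplex by one affine inequality. Up to a null set, it is thus a union of at most $C$ open simplices contained in it. These have distance at least $t$ from $f(X)$. By \eqref{eq:dist},
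\[
\|\phi\|_{L^1}=\int_0^{C_1h}|\{\phi>t\}|\di t\le CNh^d\int_0^{C_1h}\log^3\Big(2+\frac ht\Big)\di t\le CNh^{d+1}.
\]
Consequently $\|\phi\|_{L^p}\le\|\phi\|_{L^1}^{1/p}\|\phi\|_{L^\infty}^{1-1/p}\le CN^{1/p}h^{1+d/p}$. Since $\|g\circ f\|\le\eta+\phi$, the proof is complete.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $\arc$ be any architecture, and let $U$ be $\UF(\arc,f)$ or $\UC(\arc,f)$. There is $C>0$ such that, for all $u,\hat u\in U$, $m\in\N$ and $1\le p\le\infty$,
\[
\|u-\hat u\|_{L^p}\le\max_{x\in X_m}\|u(x)-\hat u(x)\|+Cm^{-\frac1d-\frac1p}.
\]
In particular, sampling on $X_m$ and returning any interpolating element of $U$ gives $\err_m^{\det}(U,L^p)\le Cm^{-1/d-1/p}$.
\end{corollary}

\begin{proof}
We have $u-\hat u=g\circ f$, where $g$ is a difference of two networks with $L$ blocks, so $\Lip(g)\le2^{L+1}$. Prescribe a sign for the argument of every ReLU in both networks. The inputs at which all arguments weakly have these signs form a polyhedron, defined by one inequality per ReLU, and $g$ is affine on it. Intersect these polyhedra with a cube containing $\Omega$, and triangulate the full-dimensional intersections. This covers the cube by a number of simplices that is bounded in terms of $d$ and $\arc$. Now apply Theorem \ref{thm:sampling}.
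\end{proof}

The same proof applies to feedforward ReLU networks of a fixed architecture with bounded weights. Hence the order $m^{-1/d-1/p}$ in \cite[Theorem 2.2]{BGV} is also sharp for all $p$.

\subsection{The case of i-ResNet}

Case (a) of the next theorem contains the class of \cite[Theorem 21]{LGP}. Case (b) contains every architecture with at least $4d+8$ blocks. It also contains twelve blocks with a single hidden layer of width $d$.

\begin{theorem}\label{thm:FNN}
Let $U=\UF(\arc,f)$, where $\arc$ has $L$ blocks. Assume one of the following.
\begin{enumerate}[label=(\alph*)]
\item The first block has at least two hidden layers, the first of width at least $d+1$. Put $L_0=1$.
\item All hidden widths are at least $n\ge1$, and $L\ge L_0:=4\lceil d/n\rceil+8$.
\end{enumerate}
Then, for all $m\in\N$ and $1\le p\le\infty$,
\[
\frac{10^{-5}\,2^{L-L_0}}{C_2\,(120\,C_1C_2)^{d/p}}\;m^{-\frac1d-\frac1p}\le\err_m^{MC}(U,L^p)\le\err_m^{\det}(U,L^p)\le Cm^{-\frac1d-\frac1p},
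\]
where $C$ does not depend on $m$ or $p$.
\end{theorem}

\begin{proof}
The upper bound is Corollary \ref{cor:upper}. For the lower bound, let $Z$ be the cube in \eqref{eq:Omega}, so that $|Z|=C_2^{-d}$, and let $r=(5m)^{-1/d}/(30C_2)$.

In case (a), let $\Psi_z$ be the block from Lemma \ref{lem:cone} that equals $\id+\vartheta e_1$ on $\Omega$, with $k=d$ and $\rho_i(t)=|t-z_i|$. In case (b), let $\Psi_z(y)=z+\Psi(y-z)$, with $\Psi$ from Lemma \ref{lem:comm} and $\alpha=1/4$. The translation changes only biases. In both cases $\Psi_z$ is realized by the first $L_0$ blocks and changes only the first coordinate. Moreover, for $y\in\Omega$,
\[
\Psi_z(y)=y\ \text{ if }\|y-z\|_1\ge5dr,\qquad \|\Psi_z(y)-y\|\ge\frac r{32}\ \text{ if }\|y-z\|\le\frac r4.
\]

We apply Lemma \ref{lem:fool} with $E=\{(z,x):\|f(x)-z\|_1\le5dr\}$. An $\ell^1$ ball of radius $5dr$ has volume
\[
\frac{(10dr)^d}{d!}\le(10er)^d\le\frac{|Z|}{5m},
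\]
so (i) and (ii) hold. Since $r/(4C_1)\le1$, the points of $Q$ within $r/(4C_1)$ of $f^{-1}(z)$ form a set of volume at least $(r/(4C_1))^d$. On this set $\|f(x)-z\|\le r/4$. Thus (iii) holds with
\[
\delta=\frac r{32}\Big(\frac r{4C_1}\Big)^{d/p}=\frac{(5m)^{-\frac1d-\frac1p}}{960\,C_2\,(120\,C_1C_2)^{d/p}}.
\]
The claim follows because $8\cdot960\cdot5^{3/2}<10^5$.
\end{proof}

For $p=\infty$, the constant in the lower bound is at least $10^{-5}/C_2$, whatever the dimension. So uniform accuracy $\varepsilon$ requires at least $(10^5C_2\varepsilon)^{-d}$ samples, even with one neuron per block.

\begin{remark}\label{rem:few}
The number $4d+8$ is optimal up to a constant factor. Let $f=\id$, and suppose that the first hidden layers of all blocks together contain $n<d/2$ neurons. For a network $u$, the map $u-\id$ is invariant under translations orthogonal to the weight vectors of these neurons. So the difference of two networks is invariant along a subspace $V$ of dimension at least $d-2n$. For $x\in Q$, a vertex of the polytope $Q\cap(x+V)$ lies in a $2n$-dimensional face of $Q$. Interpolation on grids in these faces therefore has uniform error $O(m^{-1/(2n)})$, which is $o(m^{-1/d})$.
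\end{remark}

\subsection{The case of i-Conv-ResNet}

Here the $2d$ channels of \cite[Theorem 23]{LGP} can be replaced by two, or by one if there are enough blocks.

\begin{theorem}\label{thm:CNN}
Let $U=\UC(\arc,f)$. Assume one of the following.
\begin{enumerate}[label=(\alph*)]
\item The first block has at least two hidden layers, the first with at least two channels.
\item There are at least $4d+8$ blocks.
\end{enumerate}
Then there are $c,C>0$ such that, for all $m\in\N$ and $1\le p\le\infty$,
\[
c\,m^{-\frac1d-\frac1p}\le\err_m^{MC}(U,L^p)\le\err_m^{\det}(U,L^p)\le Cm^{-\frac1d-\frac1p}.
\]
\end{theorem}

\begin{proof}
The upper bound is Corollary \ref{cor:upper}. By Lemma \ref{lem:two} or Lemma \ref{lem:one}, an initial segment of $\arc$ carries convolutional hat functions. Let $Z$ and $c',C',r_0$ be the cube and the constants of Definition \ref{def:carry}. Choose $0<\beta\le\min\{r_0,C_1/c'\}$ with $d(2C'\beta)^d\le|Z|/5$, and put $r=\beta m^{-1/d}$. The closed set
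\[
E=\{(z,x):\min_j\|f(x)R^j-z\|\le C'r\}
\]
satisfies (i) and (ii) in Lemma \ref{lem:fool}. As in the preceding proof, (iii) holds with $\delta=c'r(c'r/C_1)^{d/p}$. This is at least $c'\beta(c'\beta/C_1)^d\,m^{-1/d-1/p}$.
\end{proof}

\subsection{The dependence on the dimension}

The constant in Corollary \ref{cor:upper} may grow quickly with $d$. We now take $f=\id$ and prove bounds that are uniform in all parameters. In this subsection, $c$ and $C$ denote positive absolute constants. Let $\mathcal P\ge d+1$ be the number of weights and biases of the network when all its layers are written as feedforward layers. Put
\[
\mathcal E(m)=\frac p{p+\min\{d,\log m\}}\,m^{-\frac1d-\frac1p},
\]
where the first factor is $1$ for $p=\infty$.

We use two results from learning theory.
\begin{enumerate}[label=(L\arabic*)]
\item If a $\{0,1\}$-valued function of an input and of $k$ real parameters can be computed with $t$ arithmetic operations and comparisons, then the class it defines has VC dimension at most $4k(t+2)$. See \cite{GJ} and \cite[Theorem 8.4]{AB}.
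\item Let a target belong to a class of $\{0,1\}$-valued functions of VC dimension $V$. Fix a rule that selects a member of the class consistent with a given labelled sample. Apply it to three independent samples of $n$ independent points from one distribution. Then the expected probability of the set where the majority vote errs is at most $CV/n$. See \cite{AHLZ}.
\end{enumerate}
We also need a bound for Lipschitz functions with small support. It follows from Gagliardo's proof of the Sobolev inequality \cite{G}.

\begin{lemma}\label{lem:sob}
Let $\phi:Q\to[0,\infty)$ satisfy $\Lip(\phi)\le1$ and $\delta:=|\{\phi>0\}|<1$. Then, for $1\le p<\infty$,
\[
\|\phi\|_{L^p}\le\frac{p\,\delta^{1/p+1/d}}{d\,(1-\delta^{1/d})}.
\]
\end{lemma}

\begin{proof}
We may assume $\delta>0$. Put $F=\phi^p$ and $F_i=\int_0^1(F+|\partial_iF|)\di x_i$. Then $F\le F_i$, and $F_i$ does not depend on $x_i$. The inequalities of H\"older, of Loomis--Whitney, and of the arithmetic and geometric means give
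\[
\delta^{-1/d}\int_QF\le\|F\|_{L^{d/(d-1)}}\le\prod_{i=1}^d\Big(\int_QF_i\Big)^{1/d}\le\int_QF+\frac1d\int_Q\|\nabla F\|_1.
\]
Since $\|\nabla\phi\|_1\le1$ almost everywhere, the last integral is at most $p\int_{\{\phi>0\}}\phi^{p-1}\le p\,\delta^{1/p}\|\phi\|_{L^p}^{p-1}$. Rearranging proves the lemma.
\end{proof}

\begin{theorem}\label{thm:explicit}
Let $\arc$ have $L$ blocks. Suppose that the first block has at least two hidden layers, the first of width at least $2d$. Let $m\in\N$ and $1\le p\le\infty$. Let either $U=\UF(\arc,\id)$ and $\bar m=m$, or $U=\UC(\arc,\id)$ and $\bar m=dm$. Then
\[
c\,2^L\,\mathcal E(\bar m)\le\err_m^{MC}(U,L^p)\le C\,\mathcal P^{4/p}\,2^L\,\mathcal E(m).
\]
Moreover, $\mathcal E(dm)\ge\frac12d^{-2/p}\mathcal E(m)$. In particular, for $p\ge\log\mathcal P$ the optimal error equals $2^L\mathcal E(m)$ up to absolute constants.
\end{theorem}

\begin{proof}
The comparison of $\mathcal E(dm)$ with $\mathcal E(m)$ follows from $d^{-1/d}\ge1/2$ and $1+(\log d)/p\le d^{1/p}$.

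\emph{Lower bound.} Let $k=\min\{d,\lceil\log(5\bar m)\rceil\}$, and let $v(r)$ be the volume of $\{t\in[-\frac12,\frac12]^k:\|t\|_1\le kr\}$. The function $v$ is continuous and satisfies $v(r)\le(2kr)^k/k!\le(2er)^k$. By scaling, $v(\theta r)\ge\theta^kv(r)$ for $0\le\theta\le1$. Choose $r$ with $v(r)=1/(5\bar m)$. Then
\[
r\ge\frac{(5\bar m)^{-1/k}}{2e}\ge c\,\bar m^{-1/d},
\]
because either $k=d$ or $(5\bar m)^{-1/k}\ge1/e$.

To avoid a loss at the boundary of $Q$, we use periodic distances in all coordinates but one. For $z,x\in Q$ put
\[
D(z,x)=\frac1k\Big(|x_1-z_1|+\sum_{i=2}^k\dist(x_i-z_i,\Z)\Big),\qquad\vartheta_z(x)=\frac16\sigma(r-D(z,x)).
\]
As functions of $x_i\in(0,1)$, the summands have at most $2k-1$ break points in total. Extend them to $\R$ without further break points. Lemma \ref{lem:cone} then gives a first block $\Psi_z$ whose residual function on $Q$ is $\vartheta_z(x)e_1$ or $(\vartheta_z(xR^j))_j$, respectively.

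For fixed $x$, we have $|\{z\in Q:D(z,x)\le r\}|\le v(r)$, since $|x_1-z_1|\ge\dist(x_1-z_1,\Z)$. So (i) and (ii) of Lemma \ref{lem:fool} hold for $Z=Q$, with $E=\{D(z,x)\le r\}$ or $E=\{\min_jD(z,xR^j)\le r\}$, respectively.

For fixed $z$, we have $|\{x\in Q:D(z,x)\le\theta r\}|\ge v(\theta r)/2$, since $[0,1]$ contains an interval of length $1/2$ with endpoint $z_1$. For $p<\infty$, take $\theta=k/(p+k)$. Then $\theta^{k/p}\ge1/e$, and
\[
\|\vartheta_z\|_{L^p}\ge\frac{(1-\theta)r}6\Big(\frac{\theta^k}{10\bar m}\Big)^{1/p}\ge c\,\frac p{p+k}\,\bar m^{-\frac1d-\frac1p}.
\]
For $p=\infty$ the last bound follows from $\vartheta_z(z)=r/6$. Since $k\le\min\{d,\log\bar m\}+3$, condition (iii) holds with $\delta=c\,\mathcal E(\bar m)$. Lemma \ref{lem:fool} with $L_0=1$ gives the lower bound.

\emph{Upper bound.} For $m\le3$, the constant function $u(\frac12\vec1)$ has error at most $2^L$, which suffices. Let $m\ge4$ and $n=\lfloor m/4\rfloor$. Sample $u$ on the midpoint grid with $\lfloor n^{1/d}\rfloor^d$ points, and on three independent sets of $n$ independent uniform points. For $i=1,2,3$, let $u_i\in U$ interpolate $u$ on the grid and on the $i$-th set, selected by one fixed rule. Return the coordinatewise median $\hat u$ of $u_1,u_2,u_3$.

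The rule can be taken measurable. Indeed, the admissible parameters form an increasing union of compact sets, and we may select the lexicographically least interpolating parameter in the first of these sets that contains one.

The median is $2^L$-Lipschitz. So $\phi=2^{-L-1}\|u-\hat u\|$ is $1$-Lipschitz and vanishes on the grid, whence $\phi\le Cm^{-1/d}$. This settles $p=\infty$, and we assume $p<\infty$ from now on.

Fix $u$. By (L1), applied to the input $(x,u(x))$, the indicators of the sets $\{x:u'(x)\ne u(x)\}$, $u'\in U$, form a class of VC dimension at most $C\mathcal P^2$. It contains the zero function, and our rule selects members that vanish on the sample. Furthermore, $\hat u(x)=u(x)$ wherever two of the $u_i$ agree with $u$. Put $\delta=|\{\phi>0\}|$ and $Y=m\delta$. By (L2) and the bound on $\phi$,
\begin{equation}\label{eq:basic}
\mathbb EY\le C\mathcal P^2,\qquad\|\phi\|_{L^p}\le Cm^{-\frac1d-\frac1p}Y^{1/p}.
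\end{equation}

Let $\ell=\min\{d,\log m\}$. If $p\ge\ell$, then \eqref{eq:basic} and Jensen's inequality prove the claim. They also do so if $p<2$, because then $(p+\ell)/p\le d+1\le\mathcal P^{2/p}$. In the remaining case $2\le p<\ell$, we show that
\begin{equation}\label{eq:refined}
\|\phi\|_{L^p}\le C\,\frac p\ell\,m^{-\frac1d-\frac1p}(1+Y)^{2/p}.
\end{equation}
If $\delta>m^{-1/2}$, then $Y^{1/p}\ge m^{1/(2p)}\ge\ell/(2p)$, and \eqref{eq:refined} follows from \eqref{eq:basic}. If $\delta\le m^{-1/2}$, then
\[
d(1-\delta^{1/d})\ge d\big(1-e^{-\ell/(2d)}\big)\ge\frac\ell4,
\]
and \eqref{eq:refined} follows from Lemma \ref{lem:sob} and $1/d\le1/p$. Finally, take expectations in \eqref{eq:refined}, using Jensen's inequality and $p/\ell\le2p/(p+\ell)$.
\end{proof}

\begin{corollary}\label{cor:curse}
Let $U$ be either of the two classes of \cite{LGP} with $f=\id$. Let $m^*(\varepsilon)$ be the least $m$ with $\err_m^{MC}(U,L^p)\le\varepsilon$, and put $q=\min\{p,d\}$. Then, for $0<\varepsilon<c$,
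\[
\frac1d\Big(\frac c\varepsilon\Big)^{q/3}\le m^*(\varepsilon)\le Cd^{12}\Big(\frac C\varepsilon\Big)^q.
\]
If $p=p_d$ depends on $d$, we obtain the following.
\begin{enumerate}[label=(\alph*)]
\item For every fixed $\varepsilon$ the number $m^*(\varepsilon)$ is bounded by a polynomial in $d$ if and only if $p_d=O(\log d)$ as $d\to\infty$.
\item There are $\varepsilon>0$ and $\gamma>1$ with $m^*(\varepsilon)\ge\gamma^d$ for infinitely many $d$ if and only if $\limsup_{d\to\infty}p_d/d>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $1+(\log m)/p\le m^{1/p}$, we have $m^{-3/q}\le\mathcal E(m)\le m^{-1/q}$. By Theorem \ref{thm:explicit}, the optimal error lies between $c(dm)^{-3/q}$ and $C(\mathcal P^4/m)^{1/q}$. Both classes have $\mathcal P\le Cd^3$. Solving for $m$ gives the two bounds, and (a) and (b) follow from them.
\end{proof}

\section{Summary and future work}\label{se:summary}

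The optimal $L^p$ error for the i-ResNets and i-Conv-ResNets of \cite{LGP} has the exact order $m^{-1/d-1/p}$. Interpolation at one fixed set of points attains it, so neither adaptivity nor randomness improves the order. Restricting the shape of the blocks does not improve it either, once there are $4d+8$ of them. For the one-block classes with $f=\id$, exponentially many samples are needed at a fixed accuracy exactly when $p$ is at least proportional to $d$.

The following questions remain open.
\begin{enumerate}
\item What is the exact exponent for architectures between Remark \ref{rem:few} and Theorem \ref{thm:FNN}, such as $d$ blocks with one neuron each?
\item What is the correct dependence on the architecture in Theorem \ref{thm:explicit} when $p<\log\mathcal P$?
\item Does Theorem \ref{thm:CNN}(b) hold, with $O(d)$ blocks, for kernels of bounded support?
\item Can the upper bounds be attained by a computationally efficient method?
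\end{enumerate}

\end{document}
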